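# Li's Modified Conjugate Gradient Method Can Be as Slow as 1/k on Strongly Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li proposed a sufficient descent conjugate gradient method with a parameter $\mu$ and an Armijo-type line search with backtracking factor $\rho$. We study how far its convergence statement can be strengthened. For $1/2<\mu<1$ and a strongly convex objective with Lipschitz gradient, we prove that the error in the function value is asymptotically at most a constant times $(2\mu-1)^{-2}k^{-1}$. Both factors are sharp. On every strongly convex quadratic whose largest eigenvalue and condition number are large enough, a matching lower bound holds from an open set of starting points, for all $\mu>1/2$ sufficiently close to $1/2$. For any $\mu\in(1/2,1)$ and $\rho$ close to 1, the same rate occurs on a smooth function that differs from $\|x\|^2/2$ only near the starting point. Finally, for $1/2\le\mu<(1+\rho)/2$, we construct a coercive polynomial in two variables on which, from an open set of starting points, the iterates accumulate at every point of a circle of global minimizers.

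**Keywords:** *conjugate gradient method, Armijo-type line search, lower bound, sublinear convergence, convergence of iterates*

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ has a continuous gradient $g$. With $g_k=g(x_k)$, a conjugate gradient method for (1) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{2}$$

Many choices of $\beta_k$ enforce the sufficient descent condition $g_k^Td_k\le-c\|g_k\|^2$ for arbitrary steps. Hager and Zhang [2] achieved this by correcting the Hestenes–Stiefel parameter, and Li and Feng [3] corrected the Liu–Storey parameter in a similar way. Following [3], Can Li [1] proposed

$$\beta_k=\frac{\|g_k\|^2}{g_{k-1}^Td_{k-1}}\left(1-\mu\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}}\right), \tag{3}$$

together with backtracking on the test

$$f(x_k+\alpha d_k)\le f(x_k)-\delta\alpha^2\|d_k\|^4. \tag{4}$$

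The convergence statement in [1] is $\liminf\|g_k\|=0$. One would hope to strengthen it in two ways.

The first is a linear rate, at least on strongly convex quadratics. Crowder and Wolfe [4] and Powell [5] showed that a wrong first direction can destroy the finite termination of the classical method, but its convergence remains linear. Powell [6] observed that the Fletcher–Reeves method becomes slow when its directions are nearly orthogonal to the gradient. Das Gupta et al. [7] obtained worst-case bounds and examples for two classical methods with exact line search. Dai and Yuan [8] showed that the conjugate descent method, whose parameter is the negative of the leading factor in (3), can fail for suitably chosen strong Wolfe steps. These results do not determine the rate of (2)–(4), in which the algorithm fixes every step.

The second is convergence of the iterates themselves. For real-analytic objectives, Absil, Mahony and Andrews [10] proved this for bounded descent sequences that satisfy an angle condition and the Armijo inequality. Bolte and Pauwels [11] showed that steepest descent with exact line search need not converge on a convex function of class $C^p$, built by interpolating infinitely many level sets. Dai [12] gave a polynomial counterexample for BFGS, and Liu et al. [13] recently constructed DFP iterates that accumulate on a circle. In these last two examples the gradients stay away from zero.

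In this paper we show that neither improvement holds for Li's method in general.

- For $1/2<\mu<1$ and strongly convex objectives with Lipschitz gradient, the error is asymptotically $O((2\mu-1)^{-2}k^{-1})$ (Theorem 1).
- This order is attained from an open set of starting points on every quadratic with sufficiently large top eigenvalue and condition number, when $\mu$ is sufficiently close to $1/2$ (Theorem 2). The directions then stay bounded away from zero, and the path has infinite length.
- For every $\mu\in(1/2,1)$, the same order occurs with a nearly explicit constant, if $\rho$ is close to 1 and a quadratic is modified near $x_0$ (Theorem 3).
- For $1/2\le\mu<(1+\rho)/2$, which includes the values tested in [1], the iterates can wind forever around a circle of minimizers of a polynomial (Theorem 4).

Section 2 states the algorithm and its basic identities. Section 3 treats the rate, and Section 4 treats the iterates.

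## 2. Algorithm

We run the method of [1] with zero stopping tolerance.

**Algorithm 1.**

*Step 1.* Fix $1/4<\mu<1$, $0<\rho<1$, $0<\delta<1$ and $x_0$. Put $d_0=-g_0$ and $k=0$.

*Step 2.* If $g_k=0$, stop. Otherwise let $\alpha_k$ be the largest of $1,\rho,\rho^2,\dots$ that satisfies (4).

*Step 3.* Compute $x_{k+1}$ and $d_{k+1}$ from (2) and (3), increase $k$ by one, and return to Step 2.

From now on $1/2\le\mu<1$. We write $\omega=2\mu-1$, $G_k=\|g_k\|$, $D_k=\|d_k\|$, and

$$r_k=-\frac{g_k^Td_k}{G_k^2},\qquad P_k=\frac{D_k}{r_kG_k^2},\qquad u_k=1-\frac{g_{k+1}^Td_k}{g_k^Td_k}.$$

Note that $r_0=1$ and $D_k\ge r_kG_k$. On a quadratic, $u_k$ is the ratio of $\alpha_k$ to the exact step. Define

$$b(u)=1-\mu+\mu u,\qquad r(u)=u+\mu(1-u)^2,\qquad m(u)=b(u)/r(u).$$

Then

$$m(u)-1=\frac{(1-u)(\mu u-\omega)}{r(u)}. \tag{5}$$

Thus $m(u)>1$ exactly when $u^*<u<1$, where $u^*=\omega/\mu$. Also $b(u^*)=r(u^*)=\mu$.

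**Lemma 1.** *The iterates satisfy*

$$\beta_{k+1}=-\frac{b(u_k)G_{k+1}^2}{r_kG_k^2},\qquad r_{k+1}=r(u_k)\ge\frac12, \tag{6}$$

$$D_{k+1}^2=\beta_{k+1}^2D_k^2+(2r_{k+1}-1)G_{k+1}^2, \tag{7}$$

$$|m(u_k)|P_k\le P_{k+1}\le|m(u_k)|P_k+1/G_{k+1}. \tag{8}$$

**Proof.** The first identity restates (3). Multiplying the formula for $d_{k+1}$ by $g_{k+1}$ gives $r_{k+1}=1-(1-u_k)b(u_k)=r(u_k)$. The minimum of $r$ is $1-1/(4\mu)\ge1/2$.

Squaring $d_{k+1}+g_{k+1}=\beta_{k+1}d_k$ gives (7), a device due to Dai and Yuan [9]. To obtain (8), divide (7) by $r_{k+1}^2G_{k+1}^4$ and use $0\le2r_{k+1}-1\le r_{k+1}^2$. ∎

By (6), $\beta_{k+1}<0$ whenever $u_k\ge0$. The proof of [1, Lemma 1] passes from an upper bound on $\beta_k$ to a bound on $|\beta_k|$, so we do not rely on the convergence theorem of [1].

The next lemma allows us to prescribe the state after one step.

**Lemma 2.** *Let $0\ne g_1\in\mathbb R^2$, $0<u<1$ and $D\ge2G_1$. There is a vector $g_0$ with $g_0^Tg_1>0$ and $G_0\le2G_1^2/D$ for which (2) and (3) give $r_1=r(u)$ and $D_1=D$.*

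**Proof.** Put $G_0=b(u)G_1^2\,[D^2-(2r(u)-1)G_1^2]^{-1/2}$. Since $b(u),r(u)\le1$, we have $G_0\le2G_1^2/D\le G_1$. We can therefore choose the direction of $g_0$ so that $g_0^Tg_1=(1-u)G_0^2$. Then $u_0=u$, and (6) and (7) apply. ∎

We also use the following standard fact. Suppose that a smooth planar map has a fixed point at which its Jacobian $J$ satisfies

$$|\operatorname{tr}J|<1+\det J<2. \tag{9}$$

Then $J$ has spectral radius less than one, so the map is a local contraction in a suitable norm. Every sufficiently small ball about the fixed point in that norm is invariant, even if sufficiently small errors are added at each step. If the errors tend to zero, the perturbed orbit converges to the fixed point.

## 3. The Properties and the Convergence Rate

**Assumption A.** The function $f$ is $\sigma$-strongly convex on $\mathbb R^n$, and $g$ is $L$-Lipschitz continuous.

We put $\kappa=L/\sigma$ and $\Delta_k=f(x_k)-\min f$, so that $2\sigma\Delta_k\le G_k^2\le2L\Delta_k$.

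**Theorem 1.** *Let Assumption A hold and let $1/2<\mu<1$. There is a constant $C$, depending only on $\sigma,L,\rho,\delta$, such that every infinite run of Algorithm 1 satisfies*

$$\limsup_{k\to\infty}D_k^2\le\frac C\omega,\qquad \limsup_{k\to\infty}k\Delta_k\le\frac C{\omega^2}.$$

**Proof.** Below, $c$ and $C$ are positive constants depending only on $\sigma,L,\rho,\delta$. The Lipschitz condition gives

$$\alpha_k\ge\min\left\{1,\frac{\rho r_kG_k^2}{LD_k^2/2+\delta D_k^4}\right\}. \tag{10}$$

With (4), $r_k\ge1/2$ and $D_k\ge G_k/2$, this yields

$$\Delta_k-\Delta_{k+1}\ge\delta G_k^4\min\left\{\frac1{16},\frac{\rho^2}{(L+2\delta D_k^2)^2}\right\}. \tag{11}$$

Strong convexity and (4) give $\alpha_kD_k^2\le r_kG_k^2/(\sigma/2+\delta D_k^2)$. Put $\varepsilon_k=L/(\sigma/2+\delta D_k^2)\le2\kappa$. Then

$$0<u_k\le\varepsilon_k,\qquad G_{k+1}\le G_k+L\alpha_kD_k\le(1+\varepsilon_k)G_k.$$

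In particular, $r_k\le C$ and $0<m(u_k)\le C$. By (8), the quantity $Q_k=G_k^2P_k=D_k/r_k$ satisfies

$$Q_{k+1}\le m(u_k)(1+\varepsilon_k)^2Q_k+G_{k+1}.$$

If $\varepsilon_k\le\omega/10$, then $m(u_k)\le2b(u_k)\le1-4\omega/5$, and the coefficient of $Q_k$ is at most $1-\omega/2$. Otherwise $\delta D_k^2<10L/\omega$. In both cases,

$$Q_{k+1}\le\max\{(1-\omega/2)Q_k,\;C\omega^{-1/2}\}+G_{k+1}. \tag{12}$$

The gradients are bounded, so $Q_k$ and $D_k$ are bounded. Hence (11) implies $G_k\to0$. Taking upper limits in (12) proves the first assertion.

For large $k$, (11) now gives $\Delta_k-\Delta_{k+1}\ge c\omega^2\Delta_k^2$. Thus $1/\Delta_{k+1}-1/\Delta_k\ge c\omega^2$, which proves the second assertion. ∎

We turn to the lower bound. Let $f(x)=\frac12x^TAx$, where $A$ is symmetric with extreme eigenvalues $\sigma>0$ and $L\ge1$. The idea is that a long direction forces a short step through (4), and by (5) and (8) a step with $u^*<u_k<1$ increases $P_k$ again. This feedback keeps $d_k$ from shrinking with $g_k$.

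For Lemmas 3 and 4 only, we rescale. Divide $A$ by $L$, multiply the steps by $L$, and multiply $g_k$ and $d_k$ by $\sqrt{\delta/L}$. Lemma 1 is unchanged, the extreme eigenvalues of $A$ become $1/\kappa$ and $1$, and

$$g_{k+1}=g_k+\alpha_kAd_k,\qquad u_k=\frac{\alpha_kd_k^TAd_k}{r_kG_k^2}. \tag{13}$$

The line search gives

$$\min\{L,\rho\bar\alpha_k\}\le\alpha_k\le\bar\alpha_k,\qquad \bar\alpha_k=\frac{r_kG_k^2}{d_k^TAd_k/2+D_k^4}. \tag{14}$$

It follows that

$$0\le u_k\le\min\{2,D_k^{-2}\},\qquad r_k\le3,\qquad\bar\alpha_k\le2D_k^{-2}. \tag{15}$$

Define $\Gamma_k=\kappa^{-1}g_k^TA^{-1}g_k$ and $S_k=\Gamma_kP_k$. In the original variables, $\Gamma_k=2\delta f(x_k)/\kappa$, so $\Gamma_k$ decreases. Since $\Gamma_k\le G_k^2\le\kappa\Gamma_k$, we have

$$S_k/2\le D_k\le3\kappa S_k. \tag{16}$$

**Lemma 3.** *Let $\omega>0$ be so small that $T:=\sqrt{\rho/(180\kappa^3\omega)}\ge14$. Suppose that $\Gamma_0\le1$ and that $S_j\ge7$ for some $j$. Then the run is infinite, and for all large $k$,*

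$$S_k\ge T/2,\qquad 1/\Gamma_{k+1}-1/\Gamma_k\le256/T^4.$$

**Proof.** Suppose that $S_k\ge7$. By (15) and (16), $u_k\le4/S_k^2<1/10$ and $\bar\alpha_k<1$. Hence $\alpha_k\ge\rho\bar\alpha_k$, and

$$u_k\ge\frac{\rho}{2\kappa D_k^2}\ge\frac{\rho}{18\kappa^3S_k^2}=\frac{10\,\omega T^2}{S_k^2}. \tag{17}$$

From (13) and $d_k^TAd_k\ge D_k^2/\kappa$ we get

$$\Gamma_k-\Gamma_{k+1}\le\frac2\kappa\alpha_kr_kG_k^2\le\frac{2u_k}{P_k^2}=\frac{2u_k\Gamma_k^2}{S_k^2}\le\frac{u_k}{10}\Gamma_k. \tag{18}$$

Thus $\Gamma_{k+1}>0$, and (8) gives $S_{k+1}\ge m(u_k)(1-u_k/10)S_k$. By (5), $m(u_k)\ge1-2\omega$, so in any case $S_{k+1}\ge S_k/2$.

If moreover $S_k\le T$, then $u_k\ge10\omega$ by (17). Now (5) and $r(u_k)\le1$ give $m(u_k)\ge1+0.36u_k$, and therefore

$$S_{k+1}\ge(1+u_k/5)S_k\ge(1+2\omega)S_k.$$

Consequently $S_k\ge7$ for all $k\ge j$. The sequence exceeds $T$ at some time and stays at least $T/2$ afterwards. Finally, (18) gives $1/\Gamma_{k+1}-1/\Gamma_k\le4u_k/S_k^2\le16/S_k^4$. ∎

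It remains to reach $S_j\ge7$ from the prescribed direction $d_0=-g_0$.

**Lemma 4.** *There is $K=K(\rho)>1$ with the following property. For each matrix with $\min\{L,\kappa\}\ge K$, there are $\mu_1>1/2$ and a nonempty open set of initial gradients with $\Gamma_0\le1$, such that every run from this set with $1/2<\mu<\mu_1$ has $S_j\ge7$ for some $j$.*

**Proof.** *A limiting model.* Consider (13) with $A=\operatorname{diag}(0,1)$, $\mu=1/2$, and any steps satisfying $\rho\bar\alpha_k\le\alpha_k\le\bar\alpha_k$. Start from $g_0=(\xi,\xi^2)$, where $\xi>0$ is small in terms of $\rho$. We claim that $P_k\to\infty$.

Write $g_k=(\xi,s_k)$, $d_k/(r_kG_k^2)=(p_k',p_k)$ and $y_k=\xi P_k$. The definitions of $r_k$ and $u_k$ give

$$\xi p_k'+s_kp_k=-1,\qquad(s_{k+1}-s_k)p_k=u_k. \tag{19}$$

Here $m(u)=(1+u)/(1+u^2)\ge1+u/5$ for $0\le u\le2/3$. For small $\xi$, the first step has $\rho/2\le u_0\le2/3$ and $s_1=\xi^2-(1+\xi^2)u_0$. Since $y_0=(1+\xi^2)^{-1/2}$, we obtain

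$$\rho/3\le|s_1|\le1,\qquad y_1\ge1+\rho/12.$$

Set $\eta=\rho/26$ and $a=(\rho/3)e^{-12/\eta}$. Decrease $\xi$ so that $\xi\le a$ and $4\xi^2/a^4\le\eta/2$. We prove by induction that $a\le|s_k|\le1/a$ and $y_k\ge y_1$ for all $k\ge1$.

Assume these bounds for $1\le j\le k$. For such $j$ we have $D_j\ge a^2/(2\xi)$, so $u_j\le\eta/2$ by (15). By (8), $y_{j+1}\ge(1+u_j/5)y_j$. Hence

$$\sum_{j=1}^k\frac{u_j}{y_j}\le6\sum_{j=1}^k\left(\frac1{y_j}-\frac1{y_{j+1}}\right)\le6. \tag{20}$$

The first identity in (19) gives $y_j\le\xi|p_j'|+\xi|p_j|\le1+2|s_jp_j|$, and so $|s_jp_j|\ge\eta y_j$. The second gives

$$\left|\frac{s_{j+1}}{s_j}-1\right|\le\frac{u_j}{\eta y_j}\le\frac12.$$

By (20), $\bigl|\log|s_{k+1}/s_1|\bigr|\le12/\eta$. This completes the induction.

If the nondecreasing sequence $y_k$ were bounded, then $D_k$ would be bounded and $\alpha_k$ would be bounded away from zero. But $u_k=\alpha_kr_kG_k^2p_k^2\ge\alpha_k\eta^2/2$, which contradicts (20). The claim follows.

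*Passage to the limit.* Fix $\xi$ as above, and suppose that no $K$ works. Then there is a sequence of runs that never have $S_j\ge7$, along which $L\to\infty$, $\kappa\to\infty$, $\mu\to1/2$, and

$$\|g_0-(\xi,0,\dots,0,\xi^2)\|\to0.$$

The coordinates refer to an orthonormal eigenbasis ordered by increasing eigenvalue.

By induction on $k$ and a diagonal argument, we can pass to a subsequence with the following properties for every fixed $k$:

- the middle coordinates of $g_k$ and $d_k$ tend to zero in norm;
- their first and last coordinates converge, and so does $\alpha_k$;
- the first coordinate of $g_k$ tends to $\xi$.

Indeed, the last property keeps the denominators in (6) and (14) away from zero, and (15) bounds $\alpha_k$ by $8/G_k^2$.

The limit is an orbit of the model, and $\Gamma_k\to\xi^2$ for each $k$. By the claim, this orbit has $\xi^2P_j>7$ for some $j$. Hence $S_j>7$ far enough along the subsequence, a contradiction. ∎

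**Theorem 2.** *Let $0<\rho,\delta<1$, and let $f(x)=\frac12x^TAx$ with $A$ symmetric positive definite and*

$$\lambda_{\max}(A)\ge K(\rho)\max\{1,\lambda_{\min}(A)\}.$$

*There are $\mu_0>1/2$, constants $c,C>0$, and a nonempty open set $X$, depending only on $A,\rho,\delta$, with the following property. If $x_0\in X$ and $1/2<\mu<\mu_0$, then for all large $k$,*

$$\frac{c}{(2\mu-1)^2k}\le f(x_k)\le\frac{C}{(2\mu-1)^2k},\qquad \frac c{2\mu-1}\le\|d_k\|^2\le\frac C{2\mu-1}.$$

*Moreover, $\sum_k\|x_{k+1}-x_k\|=\infty$.*

**Proof.** Take $X$ from Lemma 4, and choose $\mu_0\le\mu_1$ so that Lemma 3 applies. Since $T^2$ is a constant multiple of $1/\omega$, Lemma 3 and (16) give both lower bounds. Theorem 1 gives the upper bounds.

As $D_k$ is bounded above and away from zero, (10) shows that $\alpha_kD_k$ is at least a positive multiple of $G_k^2$. The series $\sum G_k^2$ diverges by the lower bound on $f(x_k)$. ∎

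Thus the number of iterations needed to reach $\|g_k\|\le\varepsilon$ on these quadratics has order $\varepsilon^{-2}$. Steepest descent with the standard Armijo rule needs $O(\log(1/\varepsilon))$.

The same behavior occurs for every $\mu\in(1/2,1)$, even with Hessian $I$, once the first step has produced a long direction.

**Theorem 3.** *Let $1/2<\mu<1$, $0<\delta<1$ and $\varepsilon>0$. There are $\rho_0<1$, a nonempty open set $X\subset\mathbb R^2$, and a $C^\infty$ function $f$ with the following properties. The function equals $\|x\|^2/2$ outside a closed disk not containing the origin, and the origin is its only global minimizer. For $x_0\in X$ and $\rho_0<\rho<1$,*

$$\frac{1-\varepsilon}{4\delta(2\mu-1)^2k}\le f(x_k)\le\frac{1+\varepsilon}{4\delta(2\mu-1)^2k}\qquad\text{for all large }k.$$

**Proof.** First consider steps on $\|x\|^2/2$, and put $W_k=2\delta D_k^2$. Test (4) is equivalent to $u\le2/(1+W_k)$, where $u=\alpha D_k^2/(r_kG_k^2)$.

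Suppose that $(W_k,r_k)$ is near $z^*=(2/u^*-1,\mu)$ and that $G_k$ is small. Then the unit step is rejected, so $2\rho/(1+W_k)<u_k\le2/(1+W_k)$. Direct calculation gives

$$f(x_k)-f(x_{k+1})=\frac{4\delta\,u_k(2-u_k)r_k^2}{W_k}\,f(x_k)^2. \tag{21}$$

By (6), (7) and (21), $(W_{k+1},r_{k+1})=\Phi(W_k,r_k)+O(1-\rho)+O(G_k^2)$, where

$$\Phi(W,t)=\bigl(b(u)^2W/t^2,\;r(u)\bigr),\qquad u=2/(1+W).$$

The point $z^*$ is fixed by $\Phi$. In logarithmic coordinates, the Jacobian there is

$$\begin{pmatrix}1-u(2-u)&-2\\-u^2(2-u)/2&0\end{pmatrix},\qquad u=u^*.$$

Its trace is $1-u(2-u)\ge0$ and its determinant is $-u^2(2-u)$. Since $0<u^*<1$, condition (9) holds.

The sequence $G_k$ decreases. Hence any sufficiently small ball about $z^*$ is invariant, provided that $1-\rho$ and $G_1$ are small enough. At $z^*$ and $u=u^*$, the coefficient in (21) is $4\delta(\mu u^*)^2=4\delta\omega^2$. So if $(W_1,r_1)$ lies in the ball, the increments of $1/f(x_k)$ are as close to $4\delta\omega^2$ as we wish. This gives the stated bounds.

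To arrange the first step, choose a small $x_1\ne0$ and put $g_1=x_1$. Lemma 2 with $u=u^*$ supplies $g_0$ such that $(W_1,r_1)=z^*$. Put $x_0=x_1+g_0$. As $g_0^Tx_1>0$ and $G_0$ is small,

$$\tfrac12\|x_0\|^2-\tfrac12\|x_1\|^2>\tfrac12G_0^2>\delta G_0^4.$$

Let $\chi$ be a smooth compactly supported function equal to one near zero, and define

$$f(x)=\tfrac12\|x\|^2+(g_0-x_0)^T(x-x_0)\,\chi\bigl((x-x_0)/\tau\bigr).$$

Then $\nabla f(x_0)=g_0$, and the first unit step is accepted strictly. For small $\tau$, both $f$ and $\|x\|^2/2$ exceed $\|x_1\|^2/2$ by a positive margin on a disk containing the modification. Later trial points in that disk are rejected for both functions, so the preceding analysis applies. By continuity, it also applies to all starting points near $x_0$. ∎

## 4. Nonconvergence of the Iterates

Since $\beta_k<0$, a long direction is nearly reversed at each iteration, and one might expect successive displacements to cancel. We show that backtracking can instead select the steps $1,\rho,1,\rho,\dots$ in a stable way. The displacements then fail to cancel, and the iterates drift along the level curves.

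Throughout this section,

$$\frac12\le\mu<\frac{1+\rho}2. \tag{22}$$

The relevant limiting maps are

$$\Psi_\alpha(w,t)=\bigl(b(u)^2w/t^2,\;r(u)\bigr),\qquad u=\alpha w/t.$$

**Lemma 5.** *There are points $z_+=(w_+,t_+)$ and $z_-=(w_-,t_-)$ with positive coordinates, and a number $\gamma>0$, such that:*

1. *$\Psi_1(z_+)=z_-$ and $\Psi_\rho(z_-)=z_+$;*
2. *the Jacobian of $\Psi_\rho\circ\Psi_1$ at $z_+$ satisfies (9);*
3. *$w_+/2+\gamma w_+^2<t_+$ and $\rho(w_-/2+\gamma w_-^2)<t_-<w_-/2+\gamma w_-^2$;*
4. *$\rho\sqrt{w_-}<\sqrt{w_+}$.*

**Proof.** *Part 1.* For $u>0$, define $v(u)>0$ by $\rho\,v\,b(v)=u\,b(u)$. Since $u^*b(u^*)=\omega<\rho$, there is $\hat u\in(u^*,1)$ with $v(\hat u)=1$. By (5), the product $m(u)m(v(u))$ is greater than one at $\hat u$ and less than one at $u=1$. Hence there are $u^*<u_-<1<u_+$ with

$$b_-b_+=r_-r_+,\qquad u_-b_-=\rho u_+b_+, \tag{23}$$

where $b_\pm=b(u_\pm)$ and $r_\pm=r(u_\pm)$. Substitution shows that

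$$z_+=(u_+r_-,\,r_-),\qquad z_-=(u_-r_+/\rho,\,r_+)$$

satisfy part 1.

*Two bounds on $u_+$.* For $u>0$ we have

$$\frac1m=\frac1b+\frac{b-1}\mu\ge\frac2{\sqrt\mu}-\frac1\mu\ge2\sqrt2-2.$$

The identity also shows that $m$ decreases on $[1,\infty)$. Since $m(8/5)\le40/49<2\sqrt2-2$ and $m(u_+)=1/m(u_-)$, we get $u_+<8/5$.

With $\zeta=(1-u)^2/u$, we have

$$m(u)m(1/u)=\frac{1+\mu(1-\mu)\zeta}{(1+\mu\zeta)^2}<1\qquad(u\ne1).$$

Taking $u=u_-$ gives $u_+<1/u_-$.

*Part 2.* Put $B=\mu u/b(u)$ and $e=ur'(u)/r(u)-1=\mu(u^2-1)/r(u)$, with subscripts for the values at $u_\pm$. In logarithmic coordinates, $\Psi_\alpha$ has Jacobian

$$\begin{pmatrix}1+2B&-2-2B\\1+e&-1-e\end{pmatrix}.$$

Let $J$ be the product of the two Jacobians, and put $M=B-1-e$. Multiplication gives

$$\begin{aligned}\det J&=(1+e_-)(1+e_+),\\1+\det J+\operatorname{tr}J&=2B_-(2B_+-e_+)-2e_-(B_+-e_+),\\1+\det J-\operatorname{tr}J&=-2(1+B_-)(1+B_+)\left(\frac{M_-}{1+B_-}+\frac{M_+}{1+B_+}\right).\end{aligned}$$

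On $(u^*,1]$ we have $r'>0$, so $e>-1$. There $e$ is increasing, because $e'$ has the sign of $4\mu u-\omega(1+u^2)$. Also $e(1/u)=-e(u)$. From $u_-<1/u_+$ we conclude that $0<e_+<-e_-<1$. Hence $0<\det J<1$.

Since $u_+<8/5$, we have $u_+^2-1<u_+$. With $r_+>b_+$, this gives $e_+<B_+$. So the second expression is positive.

For the third, write $M=B\theta/\mu$ with $\theta=(\mu-b^2)/r$. At $u_-$, both $b$ and $r$ exceed $\mu$, so $\theta_-<1-\mu$. At $u_+=1+h$,

$$b_+^2-\mu-(1-\mu)r_+=(3\mu-1)h+\mu\omega h^2>0,$$

so $\theta_+<-(1-\mu)$. Since $0<B_-<B_+$, the third expression is positive. This proves (9).

*Part 3.* The required inequalities are

$$\gamma w_+<\frac1{u_+}-\frac12,\qquad\frac\rho{u_-}-\frac12<\gamma w_-<\frac1{u_-}-\frac12.$$

Both upper bounds are positive. The inequalities are compatible because $w_+/w_-=b_-^2/r_+^2<1$ and $\rho/u_-=b_-/(u_+b_+)<1/u_+$.

*Part 4.* By (23), $\rho\sqrt{w_-/w_+}=u_-b_-/(u_+r_-)$. This is less than one, since $u_-<r_-$ and $b_-<1<u_+$. ∎

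Fix an integer $\nu\ge3$, and put

$$R=\sqrt{\gamma/\delta},\qquad q(x)=\|x\|^2-R^2\quad(x\in\mathbb R^2),\qquad w_k=\frac{D_k^2}{RG_k}.$$

We write $\asymp$ for equality up to positive constant factors.

**Lemma 6.** *There are $\varepsilon>0$ and an open neighborhood $V$ of $z_+$ with the following property. Let $\|H-1\|_{C^3(\mathbb R^2)}\le1/2$, $\psi=qH$ and $f=\psi^\nu$. Continue Algorithm 1 from a state $(x_1,d_1)$ with $0<\psi(x_1)<\varepsilon$ and $(w_1,r_1)\in V$. Then $\psi(x_k)\asymp k^{-1/(\nu-2)}$, and the accumulation set of $\{x_k\}$ is the circle $\|x\|=R$.*

**Proof.** Consider a state with $(w_k,r_k)$ near $z_+$ or $z_-$ and with $s=\psi(x_k)>0$ small. The estimates for one step are uniform in $H$.

We have $\nabla\psi(x_k)=2H(x_k)x_k+O(s)$. Put $a=\|\nabla\psi(x_k)\|=2RH(x_k)+O(s)$. Then

$$G_k=\nu as^{\nu-1},\qquad D_k\asymp\sqrt{G_k}=O(s),\qquad\nabla\psi(x_k)^Td_k=-ar_kG_k.$$

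In particular, $x_k^Td_k=O(sD_k)$. Since

$$\nabla^2\psi=2HI+2x\nabla H^T+2\nabla H\,x^T+q\nabla^2H,$$

we have $d_k^T\nabla^2\psi\,d_k=aG_k(w_k+O(s))$ along the segment from $x_k$ to $x_k+d_k$. For $0\le\alpha\le1$, Taylor's formula gives

$$\psi(x_k+\alpha d_k)=s+aG_k\bigl(-\alpha r_k+\alpha^2w_k/2+O(s)\bigr), \tag{24}$$

$$\nabla\psi(x_k+\alpha d_k)^Td_k=aG_k\bigl(-r_k+\alpha w_k+O(s)\bigr).$$

Now $G_k/s=O(s)$ and $\delta D_k^4=\gamma w_k^2G_k^2$. Hence, for $\alpha\in\{1,\rho\}$, test (4) reads

$$\alpha(w_k/2+\gamma w_k^2)\le r_k+O(s).$$

By part 3 of Lemma 5, the line search selects $1$ near $z_+$ and $\rho$ near $z_-$. The expansions also give $G_{k+1}/G_k=1+O(s)$ and $u_k=\alpha_kw_k/r_k+O(s)$. By (6) and (7),

$$(w_{k+1},r_{k+1})=\Psi_{\alpha_k}(w_k,r_k)+O(s).$$

Since $u_\pm<2$, (24) shows that $\psi$ stays positive and decreases by an amount of order $s^{\nu-1}$.

Choose a small invariant ball $V$ for $\Psi_\rho\circ\Psi_1$, using part 2 of Lemma 5, and then choose $\varepsilon$ small. By induction, these estimates hold at every step. Thus $\psi(x_k)\asymp k^{-1/(\nu-2)}$, and the odd and even states tend to $z_+$ and $z_-$ respectively.

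It remains to follow the polar angle $\varphi_k$ of $x_k$. With $\times$ denoting the planar cross product, we have $|x_k\times d_k|=RD_k(1+o(1))$ and

$$x_{k+1}\times d_{k+1}=\beta_{k+1}\,x_k\times d_k+O(G_k).$$

Here $\beta_{k+1}$ is negative and bounded away from zero, while $G_k=o(D_k)$. So the increments of $\varphi_k$ eventually alternate in sign. Their magnitudes are $\alpha_k\sqrt{w_kG_k/R}\,(1+o(1))$. For large odd $k$, with one fixed sign,

$$\varphi_{k+2}-\varphi_k=\pm\bigl(\sqrt{w_+}-\rho\sqrt{w_-}+o(1)\bigr)\sqrt{G_k/R}.$$

The bracket has a positive limit by part 4 of Lemma 5. Also $\sqrt{G_k}\asymp k^{-(\nu-1)/(2\nu-4)}$, which is not summable for $\nu\ge3$. Hence $|\varphi_k|\to\infty$ with increments tending to zero. Since $\|x_k\|\to R$, the accumulation set is the whole circle. ∎

**Theorem 4.** *Let $0<\rho,\delta<1$, let (22) hold, and let $\nu\ge3$ be an integer. There are $R>0$ and a polynomial $h\ge1$ on $\mathbb R^2$ such that the coercive polynomial*

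$$f(x)=(\|x\|^2-R^2)^\nu\,h(x)$$

*has the following property. For every $x_0$ in a nonempty open set, Algorithm 1 gives $g_k\to0$ and $f(x_k)\asymp k^{-\nu/(\nu-2)}$, and the accumulation set of its iterates is the circle $\|x\|=R$. For even $\nu$, this circle is the set of global minimizers.*

**Proof.** Take $R,q,\varepsilon,V$ as above. Choose $x_1$ with $s=q(x_1)\in(0,\varepsilon/2)$ small, and put $g_1=\nabla(q^\nu)(x_1)$. Lemma 2, with $u=u_-$ and $D^2=w_+RG_1$, supplies $g_0$ such that $(w_1,r_1)=z_+$ and $G_0=O(G_1^{3/2})$. For small $s$ we have $\delta G_0^4<s^\nu/2$.

Put $x_0=x_1+g_0$. Since $g_0^Tx_1>0$, we have $\|x_0\|>\|x_1\|$. For a positive integer $N$, define

$$h(x)=1+\bigl(1+v_N^T(x-x_0)\bigr)^2\left(\frac{x_0^Tx}{\|x_0\|^2}\right)^{2N}.$$

Then $h(x_0)=2$ and $\nabla h(x_0)=2v_N+2Nx_0/\|x_0\|^2$. The requirement $\nabla f(x_0)=g_0$ determines $v_N$, and $\|v_N\|=O(N)$. Therefore, as $N\to\infty$, $h\to1$ in $C^3$ on each centered closed disk of radius less than $\|x_0\|$.

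For large $N$, we have $f(x_0)-f(x_1)>s^\nu/2$. The first unit step is thus accepted strictly and leads to $x_1$. Moreover, $\nabla f(x_1)\to g_1$, so the resulting state $(w_1,r_1)$ lies in $V$.

Choose $\|x_1\|<R'<R''<\|x_0\|$ and a smooth function $0\le\chi\le1$ that equals one for $\|x\|\le R'$ and zero for $\|x\|\ge R''$. For large $N$, Lemma 6 applies to $H=(1+\chi(h-1))^{1/\nu}$. The functions $f$ and $(qH)^\nu$ agree on $\|x\|\le R'$. Outside this disk, both are at least $(R'^2-R^2)^\nu>f(x_1)$. Hence they produce the same accepted and rejected steps after $x_1$, and Lemma 6 gives the conclusions for $f$.

Fix such an $N$. All the conditions imposed on the first step are open, so they hold for starting points near $x_0$. ∎

For the values $\mu=\rho=1/2$ and $\delta=0.01$ used in [1], equations (23) give $u_-\approx0.760$ and $u_+\approx1.211$. One may take $\gamma=1/4$, that is, $R=5$.

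The steps in Theorem 4 are not poor ones. Along odd and even $k$ respectively,

$$\frac{f(x_k)-f(x_{k+1})}{-\alpha_kg_k^Td_k}\to1-\frac{u_\pm}2>\frac15,\qquad\left|\frac{g_{k+1}^Td_k}{g_k^Td_k}\right|\to|1-u_\pm|<1.$$

They therefore eventually satisfy the strong Wolfe conditions with fixed constants. So sufficient descent cannot replace the angle condition in [10], even for polynomials and negative $\beta_k$.

## 5. Conclusion

For $\mu>1/2$, Algorithm 1 has the asymptotic error bound $O((2\mu-1)^{-2}k^{-1})$ on strongly convex functions with Lipschitz gradient. Quadratics already show that neither exponent can be improved in general. On polynomials with nonisolated minimizers, the iterates need not converge when (22) holds. Both effects occur from open sets of starting points.

We have not classified all parameter pairs $(\mu,\rho)$. In Theorem 2 the interval of values of $\mu$ depends on the matrix, and Theorem 3 requires $\rho$ close to 1 and does not provide a convex function. It remains open exactly which pairs admit sublinear convergence on a quadratic, and whether the iterates converge on all coercive polynomials for some pairs with $\mu\ge(1+\rho)/2$.

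## References

[1] Li C. A modified conjugate gradient method for unconstrained optimization. *TELKOMNIKA*. 2013; 11(11): 6373-6380.

[2] Hager WW, Zhang H. A new conjugate gradient method with guaranteed descent and an efficient line search. *SIAM J. Optim.* 2005; 16(1): 170-192.

[3] Li M, Feng H. A sufficient descent LS conjugate gradient method for unconstrained optimization problems. *Applied Mathematics and Computation*. 2011; 218(5): 1577-1586.

[4] Crowder H, Wolfe P. Linear convergence of the conjugate gradient method. *IBM J. Res. Dev.* 1972; 16(4): 431-433.

[5] Powell MJD. Some convergence properties of the conjugate gradient method. *Math. Program.* 1976; 11: 42-49.

[6] Powell MJD. Restart procedures for the conjugate gradient method. *Math. Program.* 1977; 12: 241-254.

[7] Das Gupta S, Freund RM, Sun XA, Taylor A. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530. 2023.

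[8] Dai YH, Yuan Y. Convergence properties of the conjugate descent method. *Advances in Mathematics (China)*. 1996; 25(6): 552-562.

[9] Dai YH, Yuan Y. A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J. Optim.* 1999; 10(1): 177-182.

[10] Absil PA, Mahony R, Andrews B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 2005; 16(2): 531-547.

[11] Bolte J, Pauwels E. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999. 2020.

[12] Dai YH. A perfect example for the BFGS method. *Math. Program.* 2013; 138: 501-530.

[13] Liu B, Wang Z, Wen Z, Yuan Y, Zhang L. On the nonconvergence of the DFP method. arXiv:2608.21708. 2026.
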